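\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\SS{\mathbb S}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\mL{\mathcal L}
\def\mH{\mathcal H}
\def\mC{\mathcal C}
\def\mA{\mathcal A}
\def\mT{\mathcal T}
\def\eps{\varepsilon}
\def\supp{\operatorname{supp}}
\def\sgn{\operatorname{sgn}}

\title{Projection Constants of Shallow ReLU$^k$ Network Spaces\\ on Bounded Domains and Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the span $V_n$ of $n$ prescribed ReLU$^k$ neurons admits, as spline and finite element spaces do, a projection that is stable in the uniform norm. In dimension $d\geq2$ the answer is negative for every antipodally quasi-uniform parameter configuration. On bounded domains and on the sphere, the smallest norm $\Lambda_p(V_n)$ of a projection from $\mL^p$ onto $V_n$ satisfies
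\begin{equation*}
n^{\frac1d\left(1-\frac2p\right)}\lesssim\Lambda_p(V_n)\leq n^{\frac12\left(1-\frac2p\right)},\qquad 2\leq p\leq\infty.
\end{equation*}
The upper bound holds for all $n$-dimensional subspaces of $\mL^p$. For $d=2$, network spaces therefore have projection constants of the largest possible order.

For $d\geq3$ and $k\geq1$, both exponents occur. A small random perturbation of any such configuration attains the upper one, and on the sphere the cubed-sphere grid attains the lower one. It follows that no change of basis and no choice of sample points makes these spaces uniformly stable. In the plane, and for perturbed parameters in every dimension, the least-squares projection has Lebesgue constant of exact order $\sqrt n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear approximation method consists of a trial space and a rule that selects an element of it. When the rule is a projection $Q$, its error is at most $1+\|Q\|$ times the best error, and no factor below $\|Q\|-1$ is valid for all targets. The smallest norm of a projection thus measures how much of the accuracy of a trial space is available to interpolation, least squares, and Galerkin methods.

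We study this quantity for shallow networks with prescribed hidden parameters. For $k\in\NN_0$, let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. A configuration $\Theta_n=\{\theta_j^*\}_{j=1}^n\subset\SS^d$ determines the space
\begin{equation*}
L_n^k:=\operatorname{span}\{\sigma_k(\theta_j^*\cdot\widetilde x):j=1,\dots,n\},\qquad \widetilde x=(x,1),\quad x\in\RR^d.
\end{equation*}
Liu, Mao, and Xu \cite{LMX} developed an $\mL^2$ theory of these spaces on a bounded domain $\Omega\subset\RR^d$. They take a cutoff $\chi\in\mC_c^\infty(\Omega)$, $0\leq\chi\leq1$, that is positive on a compact set $U$ with nonempty interior, and they draw the parameters from the active set
\begin{equation*}
\mA_\chi:=\{\theta\in\SS^d:\theta\cdot\widetilde x=0\text{ for some }x\in U\}.
\end{equation*}
For the localized space $\chi L_n^k$ they prove spectral estimates and Bernstein and Marcinkiewicz--Zygmund (MZ) inequalities. Their results are expressed through the fill distance $h$ and the antipodal separation distance $\underline h$ of $\Theta_n$.

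When $h\eqsim\underline h$, the Gram matrix of the neurons has condition number of order $n^{\frac{d+2k+1}{d}}$. As noted in \cite{LMX}, this number belongs to the basis: in one dimension, replacing ReLU hinges by hat functions removes the ill-conditioning. In $\mL^2$ any space can be repaired by orthonormalization. Hat functions do more, since they are also stable in the uniform norm and give bounded interpolation operators. This suggests three questions for $d\geq2$.
\begin{enumerate}
\item Does $\chi L_n^k$ have a basis that is stable in the uniform norm?
\item Is there a set of nodes, or any linear method that is exact on $\chi L_n^k$ and takes values in it, with bounded Lebesgue constants?
\item Is the size of the best Lebesgue constant determined by $h$ and $\underline h$?
\end{enumerate}

Let $V_n$ be $\chi L_n^k$ or its counterpart on the sphere. All three questions are governed by the projection constant
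\begin{equation}\label{eq:Lambda}
\Lambda_p(V_n):=\inf\{\|Q\|_{\mL^p\to\mL^p}:Q\text{ is a linear projection of }\mL^p\text{ onto }V_n\}.
\end{equation}
For $\underline h\gtrsim n^{-\frac1d}$ and $p=\infty$, our results are as follows.

\begin{enumerate}
\item \textbf{A lower bound for all configurations.} We prove $\Lambda_\infty(V_n)\gtrsim n^{\frac1d}$ for all $d\geq2$ and $k\geq0$. The same bound holds for the uniform-norm condition number of every basis, and for the Lebesgue constant of every sampling projection, regardless of the number of samples. For $d=2$ it matches the Kadec--Snobar bound $\sqrt n$, which holds for all $n$-dimensional spaces.

\item \textbf{Maximal growth under random perturbation.} For $k\geq1$, move each parameter independently by a fixed fraction of $\underline h$. Then $\Lambda_\infty(V_n)\gtrsim\sqrt{n/\log n}$ with high probability, in every dimension $d\geq2$. The corresponding bound for fixed $p<\infty$ has no logarithm.

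\item \textbf{Minimal growth on a lattice.} On the sphere and for $k\geq1$, the cubed-sphere grid gives $\Lambda_\infty(V_n)\lesssim n^{\frac1d}\log^dn$. The growth exponents of antipodally quasi-uniform configurations fill exactly the interval $[\frac1d,\frac12]$, so for $d\geq3$ they are not determined by $h$ and $\underline h$.

\item \textbf{Sharp bounds for least squares.} In the plane, and for perturbed parameters in all dimensions, the orthogonal projection onto $\chi L_n^k$ has $\mL^p$ norm of exact order $n^{|\frac12-\frac1p|}$ for $1\leq p\leq\infty$. Its norm from $\mC^r$ to $\mL^\infty$ is unbounded for every $r<\frac d2$.
\end{enumerate}

The lower bounds come from one observation. The coefficient of a neuron can be read off from any piece of its singular hyperplane. The fine-scale part of a network at a point $x$ can therefore be computed from values at points $y$ far from $x$. Up to $n\underline h$ hyperplanes pass within distance $\underline h$ of $x$, but only $\mathcal O(n\underline h^2)$ pass that close to both $x$ and $y$. The resulting kernel is small, and a trace argument turns this into a lower bound for every projection.

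Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the results. Section~\ref{sec:remote} constructs the remote coefficient functionals, and Section~\ref{sec:proofs} contains the proofs of the main results.

\section{Related work}\label{sec:related}

We know of no earlier estimate of the projection constants of network spaces. The closest results concern $\mL^2$ stability, localized approximation, and Lebesgue constants of classical spaces.

\subsection{Stability and localization of shallow networks}

Sobolev approximation rates for prescribed parameters are proved in \cite{LMXint}. Bernstein inequalities, least-squares recovery, and inverse theorems are given in \cite{LMXls,LMSX} on the sphere and in \cite{LMX} on bounded domains. The errors in these works are measured in Hilbert norms, where $\Lambda_2=1$. Our test functions in Section~\ref{sec:test} adapt an idea used in \cite{LMXls,LMX}: at frequencies above $\underline h^{-1}$, distinct neurons interact so weakly that their matrix is diagonally dominant. We apply it in windows that avoid a given point.

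He and Tian \cite{HT} find a sharp loss of derivatives for $p\neq2$ in the Sobolev embeddings of Radon-domain $\mL^p$ spaces of infinite-width networks. Chui, Li, and Mhaskar \cite{CLM1,CLM2} show that one hidden layer of Heaviside neurons cannot provide localized approximation when $d\geq2$, and that requiring spline-like localization increases the necessary width. Our bounds concern finite spans and assume no locality of the projection.

\subsection{Lebesgue constants of classical spaces}

By Faber's theorem and its extension by Kharshiladze and Lozinskii, projections onto univariate polynomials have norm at least of order $\log n$; see \cite{DL,W}. For spherical polynomials on $\SS^d$, $d\geq2$, the minimal norm has order $n^{\frac{d-1}{2d}}$, where $n$ is the dimension of the space \cite{Dau}.

The spaces with which ReLU$^k$ networks are usually compared behave better. B-splines are stable in every $\mL^p$ \cite{DL}. Orthogonal projections are uniformly bounded in $\mL^\infty$ for univariate splines with arbitrary knots \cite{Sha} and for finite elements on quasi-uniform meshes \cite{DDW}. Interpolation by suitable Sobolev kernels at quasi-uniform centers has bounded Lebesgue constants \cite{HNW}, although these kernels are globally supported. On $\SS^2$, the projection constant thus has order $1$ for such kernels and $n^{\frac14}$ for polynomials, whereas we obtain $n^{\frac12}$ for networks.

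\subsection{Projection constants and Fourier representations}

Bounding all projections from below by a trace identity with a flat matrix is a classical method. It goes back at least to Sobczyk's examples built from Hadamard matrices \cite{Sob}. Our task is to find such a kernel for an arbitrary separated arrangement of hyperplanes. The slab functions used for this purpose are discrete relatives of ridgelets \cite{Can}. The upper bound for the cubed-sphere grid uses the Fourier-moment estimate of Klusowski and Barron \cite{KB}, with the roles of input and parameter exchanged. We prove the form that we need in Lemma~\ref{lem:inversion}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\geq2$. The constants in $\lesssim$, $\gtrsim$, and $\eqsim$ may depend on $d,k,\Omega,U,\chi$ and on the constants $c_0$ and $L$ below. They do not depend on $n$, $p$, or the configuration.

\subsection{Network spaces and parameter geometry}

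We treat two settings:
\begin{itemize}
\item[(E)] $V_n=\chi L_n^k\subset\mL^p(\Omega)$, with parameters in $\mA=\mA_\chi$;
\item[(S)] $V_n=\operatorname{span}\{\sigma_k(\theta_j^*\cdot x)\}_{j=1}^n\subset\mL^p(\SS^d)$, with parameters in $\mA=\SS^d$.
\end{itemize}
Let $\rho$ be the geodesic distance and $\rho_\pm(\theta,\theta')=\min\{\rho(\theta,\theta'),\rho(\theta,-\theta')\}$. For $\Theta_n\subset\mA$, put
\begin{equation*}
h:=\sup_{\theta\in\mA}\min_j\rho(\theta,\theta_j^*),\qquad \underline h:=\min_{j\neq l}\rho_\pm(\theta_j^*,\theta_l^*).
\end{equation*}
The configuration is antipodally quasi-uniform if $h\lesssim\underline h$. We only use the consequence
\begin{equation}\label{eq:sep}
\underline h\geq c_0n^{-\frac1d}.
\end{equation}
The reverse inequality $\underline h\lesssim n^{-\frac1d}$ always holds by packing.

A \emph{perturbation} of $\Theta_n$ is a configuration $\{\theta_j\}_{j=1}^n$ with
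\begin{equation*}
\theta_j\in D_j:=\{\theta\in\mA:\rho(\theta,\theta_j^*)\leq\underline h/4\}.
\end{equation*}
Perturbations preserve \eqref{eq:sep} and antipodal quasi-uniformity up to constants. A \emph{random perturbation} is one in which the $\theta_j$ are independent and
\begin{equation}\label{eq:spread}
\PP\big(\rho(\theta_j,\theta)\leq t\underline h\big)\leq Lt,\qquad t>0,\quad\theta\in\SS^d,\quad1\leq j\leq n.
\end{equation}
For example, $\theta_j$ may be uniform on a cap of radius $\gtrsim\underline h$, or on a geodesic arc of length $\gtrsim\underline h$, contained in $D_j$. Such an arc always exists: in setting (E), rotate the hyperplane about one of its points in $U$.

\subsection{Projection constants}

By the theorems of Kadec and Snobar \cite{KS} and Lewis \cite{Lew}, every $n$-dimensional subspace $V\subset\mL^p$ satisfies
\begin{equation}\label{eq:lewis}
\Lambda_p(V)\leq n^{\frac12-\frac1p},\qquad2\leq p\leq\infty.
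\end{equation}
We use two further standard facts; see \cite{W}. If $S:V\to V'$ is an isomorphism between finite-dimensional subspaces of $\mL^\infty$, then
\begin{equation}\label{eq:iso}
\Lambda_\infty(V')\leq\|S\|\|S^{-1}\|\Lambda_\infty(V).
\end{equation}
A subspace of codimension $m$ in a finite-dimensional normed space is the range of a projection of norm at most $1+m$.

\subsection{Sobolev estimates and concentration}

Put $s_*:=\frac{d+2k+1}{2}$. The operator $f\mapsto\int_{\SS^d}\sigma_k(\theta\cdot x)f(x)\,dx$ acts on spherical harmonics of degree $m$ by a scalar. This scalar is zero if $m>k$ and $m-k$ is even, and has modulus $\eqsim(1+m)^{-s_*}$ otherwise; see \cite[Appendix~D]{Bach} and \cite[Section~3.3]{LMSX}. In particular, the operator is bounded from $\mL^2(\SS^d)$ to $\mH^{s_*}(\SS^d)$.

We use the Bramble--Hilbert lemma \cite{DS}, combined with Sobolev embedding, in the following form. Let $B\subset\RR^d$ be a ball or cube of diameter $r$, let $s>\frac d2$, and let $F\in\mH^s(B)$. Then some polynomial $P$ of degree less than $s$ satisfies
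\begin{equation}\label{eq:BH}
r^{\frac d2}\|F-P\|_{\mL^\infty(B)}+\sum_{j=0}^{\lfloor s\rfloor}r^j|F-P|_{\mH^j(B)}\lesssim_sr^s|F|_{\mH^s(B)}.
\end{equation}
For noninteger $s$, the right-hand side is the Slobodeckij seminorm.

Finally, let $Y$ be a function of independent random variables that changes by at most $\Delta_m$ when only the $m$th variable is changed. McDiarmid's inequality \cite{McD} states that $\PP(|Y-\EE Y|>t)\leq2\exp(-2t^2/\sum_m\Delta_m^2)$. Hence
\begin{equation}\label{eq:McD}
\big(\EE|Y-\EE Y|^q\big)^{\frac1q}\lesssim\Big(q\sum_m\Delta_m^2\Big)^{\frac12},\qquad q\geq1.
\end{equation}

\section{Main results}\label{sec:main}

Our first result applies to every separated configuration.

\begin{theorem}[Lower bound for all configurations]\label{thm:all}
Let $k\in\NN_0$, and let $\Theta_n\subset\mA$ satisfy \eqref{eq:sep}. In both settings \textup{(E)} and \textup{(S)},
\begin{equation}\label{eq:all}
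n^{\frac1d\left(1-\frac2p\right)}\lesssim\Lambda_p(V_n)\leq n^{\frac12-\frac1p},\qquad2\leq p\leq\infty.
\end{equation}
In particular, if $d=2$, then $\Lambda_p(V_n)\eqsim n^{\frac12-\frac1p}$.
\end{theorem}

For $d\geq3$, the exponents in \eqref{eq:all} differ. The next two theorems show that neither can be improved.

\begin{theorem}[Random perturbations]\label{thm:random}
Let $k\geq1$, let $\Theta_n\subset\mA$ satisfy \eqref{eq:sep}, and let $V_n$ be the space of a random perturbation of $\Theta_n$, in setting \textup{(E)} or \textup{(S)}. For each $2\leq p\leq\infty$ and $t\geq1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:random}
\Lambda_p(V_n)\gtrsim\frac{n^{\frac12-\frac1p}}{\sqrt{t+\min\{p,\log n\}}}.
\end{equation}
\end{theorem}

Let $\Gamma_N$ contain exactly one point of each pair $\pm v$ in $\{v\in\ZZ^{d+1}:|v|_\infty=N\}$. We call $\{v/|v|:v\in\Gamma_N\}$ a \emph{cubed-sphere grid}. It has $n\eqsim N^d$ points and $\underline h\eqsim N^{-1}$. It is antipodally quasi-uniform if, for example, $\Gamma_N$ consists of those $v$ whose first nonzero coordinate has sign $(-1)^{v_1+\dots+v_{d+1}}$.

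\begin{theorem}[Cubed-sphere grids]\label{thm:grid}
Let $k\geq1$. In setting \textup{(S)}, every cubed-sphere grid satisfies
\begin{equation}\label{eq:grid}
\Lambda_p(V_n)\lesssim\big(n^{\frac1d}\log^dn\big)^{1-\frac2p},\qquad2\leq p\leq\infty.
\end{equation}
Moreover, a sequence of antipodally quasi-uniform configurations on $\SS^d$ with $n\to\infty$ and $\Lambda_\infty(V_n)=n^{\gamma+o(1)}$ exists if and only if $\frac1d\leq\gamma\leq\frac12$.
\end{theorem}

\begin{remark}[Scope of the estimates]
The lower bounds are not caused by the cutoff. Their proofs also apply to $L_n^k\subset\mL^p(\Omega)$ with parameters in $\mA_\chi$. Theorem~\ref{thm:grid} is proved only on the sphere; for bounded domains and $d\geq3$, we do not know whether the lower exponent in \eqref{eq:all} is attained. For $d\geq3$ we also do not know whether the logarithms in \eqref{eq:random} and \eqref{eq:grid} are needed.
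\end{remark}

The lower bounds answer the first two questions of the introduction.

\begin{corollary}[Bases and sampling operators]\label{cor:bases}
Under the assumptions of Theorem~\ref{thm:all}, the following hold.
\begin{enumerate}
\item If a basis $\{u_j\}$ of $V_n$ satisfies $A\|a\|_\infty\leq\|\sum_ja_ju_j\|_{\mL^\infty}\leq B\|a\|_\infty$ for all $a\in\RR^n$, then $B/A\geq\Lambda_\infty(V_n)\gtrsim n^{\frac1d}$.
\item Let $k\geq1$. If points $x_1,\dots,x_m$ and functions $u_1,\dots,u_m\in V_n$ satisfy $g=\sum_ig(x_i)u_i$ for all $g\in V_n$, then $\|\sum_i|u_i|\|_{\mL^\infty}\geq\Lambda_\infty(V_n)\gtrsim n^{\frac1d}$.
\end{enumerate}
\end{corollary}

For the orthogonal projection we obtain exact orders for all $p$, with no logarithmic loss.

\begin{theorem}[Least squares]\label{thm:ls}
In setting \textup{(E)}, assume \eqref{eq:sep} and let $P_n$ be the $\mL^2(\Omega)$-orthogonal projection onto $V_n$. If $d=2$ and $k\in\NN_0$, then for all $1\leq p\leq\infty$ and $r\geq0$,
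\begin{equation}\label{eq:ls}
\|P_n\|_{\mL^p\to\mL^p}\eqsim n^{|\frac12-\frac1p|},\qquad\sup_{\|f\|_{\mC^r(\RR^d)}\leq1}\|P_nf\|_{\mL^\infty(\Omega)}\gtrsim_rn^{\frac12-\frac rd}.
\end{equation}
If $d\geq3$ and $k\geq1$, the same estimates hold for a random perturbation with probability at least $1-e^{-t}$, with constants depending also on $t\geq1$.
\end{theorem}

\begin{remark}[Divergence and discrete least squares]
Along any sequence of configurations satisfying \eqref{eq:ls}, the uniform boundedness principle gives, for each $r<\frac d2$, a target in $\mC^r$ whose least-squares approximants are unbounded. The proof also gives $\|g\|_{\mL^\infty}\lesssim\sqrt n\|g\|_{\mL^2}$ on $V_n$. Hence unregularized discrete least squares has Lebesgue constant $\mathcal O(\sqrt n)$ on any sample set satisfying the MZ inequality of \cite[Theorem~4.6]{LMX}. For $d=2$ and $k\geq1$, Corollary~\ref{cor:bases} shows that this order is exact and that oversampling cannot reduce it.
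\end{remark}

\section{Remote recovery of the coefficients}\label{sec:remote}

\subsection{Reduction to a weighted sphere}

The map $x\mapsto\widetilde x/|\widetilde x|$ has Jacobian $|\widetilde x|^{-d-1}$. Multiplication by $|\widetilde x|^{\frac{d+1}p}$ therefore identifies $\mL^p(\Omega)$ isometrically with $\mL^p$ of an open subset of $\SS^d$. It takes a localized neuron to a spherical neuron multiplied by $|\widetilde x|^{k+\frac{d+1}p}\chi$. A projection on this subset extends to $\mL^p(\SS^d)$ with the same norm, by first restricting its argument.

For the lower bounds it thus suffices to consider the following situation, which also contains (S). There are a bounded weight on $\SS^d$, again denoted by $\chi$, an open set $O\subset\SS^d$ on which $\chi\gtrsim1$, and a compact set $\mA\subset\SS^d$ such that
\begin{equation*}
\theta^\perp\cap O\neq\varnothing,\qquad\theta\in\mA.
\end{equation*}
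The neurons are $\varphi_\theta(x)=\chi(x)\sigma_k(\theta\cdot x)$, $x\in\SS^d$. The set $O$ and the bounds on the weight are independent of $p$.

We fix $\Theta_n$ satisfying \eqref{eq:sep} and write $\eps:=\underline h$, so that $\eps^{-d}\eqsim n$. Since $\Lambda_p\geq1$, we may assume that $\eps$ is small. All estimates in this section are uniform over the perturbations $\{\theta_j\}$ of $\Theta_n$, which include $\Theta_n$ itself. Define
\begin{equation*}
\mu_{jl}:=1+\frac{\rho_\pm(\theta_j^*,\theta_l^*)}{\eps},\qquad W_j(x):=\Big(1+\frac{|\theta_j^*\cdot x|}{\eps}\Big)^{-2},\qquad M:=d+3.
\end{equation*}
By packing, $\sum_l\mu_{jl}^{2-M}\lesssim1$. We call a positive vector $W\in\RR^n$ \emph{moderate} if $W_l\leq\mu_{jl}^2W_j$ for all $j,l$. The constant vector and each vector $W(x)$ are moderate.

\begin{lemma}\label{lem:count}
For $x,y\in\SS^d$ with $x\neq\pm y$,
\begin{equation*}
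\sum_jW_j(x)\lesssim\eps^{1-d},\qquad\sum_jW_j(x)W_j(y)\lesssim\frac{\eps^{2-d}}{\rho_\pm(x,y)}.
\end{equation*}
\end{lemma}

\begin{proof}
The open caps of radius $\eps/2$ about the $\theta_j^*$ are disjoint. The second sum is therefore at most a constant times
\begin{equation*}
\eps^{-d}\int_{\SS^d}\Big(1+\frac{|\theta\cdot x|}\eps\Big)^{-2}\Big(1+\frac{|\theta\cdot y|}\eps\Big)^{-2}d\theta.
\end{equation*}
The integrand is nonincreasing along rays, so the integral is at most $d+1$ times the integral over the unit ball of $\RR^{d+1}$. In that integral, use $\theta\cdot x$ and $\theta\cdot y$ as coordinates on $\operatorname{span}\{x,y\}$. The Jacobian is $\sin\rho_\pm(x,y)$, and each of the two integrations contributes $\mathcal O(\eps)$. The first estimate follows in the same way with one coordinate.
\end{proof}

The next lemma is the step that fails for $d=1$.

\begin{lemma}\label{lem:windows}
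There are a finite Borel partition $\SS^d=\bigcup_\nu E_\nu$ and nonnegative functions $\omega_\nu\in\mC_c^\infty(O)$, depending only on $O$ and $\mA$, such that
\begin{equation*}
\inf_{\theta\in\mA}\int_{\theta^\perp\cap\SS^d}\omega_\nu>0,\qquad\inf\{\rho_\pm(x,y):x\in E_\nu,\ y\in\supp\omega_\nu\}>0.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $x\in\SS^d$. For $\theta\in\mA$, the set $\theta^\perp\cap O$ is a nonempty open subset of a sphere of dimension $d-1\geq1$, so it contains a point other than $\pm x$. A nonnegative bump at that point, supported in $O\setminus\{\pm x\}$, has positive integral over $\theta'^\perp\cap\SS^d$ for all $\theta'$ near $\theta$. Since $\mA$ is compact, a finite sum $\omega_x$ of such bumps has the first property. Some neighborhood of $x$ has positive antipodal distance from $\supp\omega_x$. Cover $\SS^d$ by finitely many of these neighborhoods and make them disjoint.
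\end{proof}

\subsection{Localized test functions}\label{sec:test}

Fix one window $\omega=\omega_\nu$. The objects constructed in this subsection depend on $\nu$, which we omit from the notation.

\begin{lemma}\label{lem:test}
For all sufficiently small $\delta>0$, there are smooth functions $\kappa_\theta$ on $\SS^d$, depending continuously on $\theta\in\mA$, with the following properties. The function $\kappa_\theta$ is supported in $\supp\omega\cap\{y:|\theta\cdot y|\leq\delta\}$, and its derivatives of order $m\leq d$ are $\mathcal O(\delta^{-k-1-m})$. Moreover,
\begin{equation*}
K(\theta,\theta'):=\int_{\SS^d}\kappa_\theta(y)\sigma_k(\theta'\cdot y)\,dy
\end{equation*}
satisfies, with a constant independent of $\delta$,
\begin{equation}\label{eq:K}
K(\theta,\theta)=1,\qquad|K(\theta,\theta')|\lesssim\Big(1+\frac{\rho_\pm(\theta,\theta')}\delta\Big)^{-M}.
\end{equation}
\end{lemma}

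\begin{proof}
Since $\sigma_k$ is not a polynomial on $(-1,1)$, there is $\phi\in\mC_c^\infty(-1,1)$ with $\int\phi\sigma_k=1$ that is orthogonal to all polynomials of degree less than $M+k$. Take a nonzero, nonnegative $\varrho\in\mC_c^\infty(1,2)$ and put
\begin{equation*}
\widetilde\kappa_\theta(y):=\delta^{-k-1}\omega(y)\int_1^2\varrho(r)\phi\Big(\frac{r\theta\cdot y}\delta\Big)r^{k+d}dr.
\end{equation*}
This function has the stated support and derivative bounds. With $\widetilde\omega(Y):=\varrho(|Y|)\omega(Y/|Y|)$, polar coordinates give
\begin{equation*}
\widetilde K(\theta,\theta'):=\int_{\SS^d}\widetilde\kappa_\theta(y)\sigma_k(\theta'\cdot y)\,dy=\delta^{-k-1}\int_{\RR^{d+1}}\widetilde\omega(Y)\phi\Big(\frac{\theta\cdot Y}\delta\Big)\sigma_k(\theta'\cdot Y)\,dY.
\end{equation*}
Thus $\widetilde K(\theta,\theta)=\int_{\theta^\perp}\widetilde\omega+\mathcal O(\delta)\gtrsim1$ by Lemma~\ref{lem:windows}. Set $\kappa_\theta:=\widetilde\kappa_\theta/\widetilde K(\theta,\theta)$.

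Write $\theta'=a\theta+be$, where $e\perp\theta$ is a unit vector and $b=\sin\rho_\pm(\theta,\theta')$. If $b\leq\delta$, then $|\theta'\cdot Y|\leq3\delta$ on the support of the integrand, which has measure $\mathcal O(\delta)$. Hence $|\widetilde K|\lesssim1$.

If $b>\delta$, let $\Phi(s,t)$ be the integral of $\widetilde\omega$ over $\{\theta\cdot Y=s,\ e\cdot Y=t\}$. It is supported in $[-2,2]^2$ and has uniformly bounded derivatives. Then $\widetilde K=\delta^{-k-1}\int\phi(s/\delta)F(s)\,ds$, where
\begin{equation*}
F(s)=\int_\RR\Phi(s,t)\sigma_k(as+bt)\,dt=b^k\int_\RR\Phi\Big(s,t-\frac{as}b\Big)\sigma_k(t)\,dt.
\end{equation*}
For $|s|\leq\delta$, only $|t|\leq3$ contributes to the last integral, so $|F^{(M+k)}(s)|\lesssim b^{-M}$. Taylor's formula and the vanishing moments of $\phi$ give $|\widetilde K|\lesssim(\delta/b)^M$.
\end{proof}

We take $\delta=c_1\eps$ with a small constant $c_1$. By \eqref{eq:K}, there is $C$ independent of $c_1$ such that
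\begin{equation}\label{eq:offdiag}
|K(\theta,\theta')|\leq Cc_1^M\mu_{jl}^{-M},\qquad\theta\in D_l,\quad\theta'\in D_j,\quad l\neq j.
\end{equation}
Let $G_{jl}:=K(\theta_l,\theta_j)$. Then $G_{jj}=1$, and for small $c_1$,
\begin{equation*}
\sum_{l\neq j}(|G_{jl}|+|G_{lj}|)\mu_{jl}^2\leq\frac12.
\end{equation*}
By the Neumann series, for every moderate $W$,
\begin{equation}\label{eq:Ginv}
G^{-1}\text{ and }G^{-\top}\text{ have norm at most }2\text{ for }\|a\|_2\text{ and for }\|a\|_W:=\max_j\frac{|a_j|}{W_j}.
\end{equation}
In particular, the neurons $\varphi_{\theta_j}$ are linearly independent.

Let $\mathcal X$ be the finite set of all products of at most $d$ of the scaled rotation fields $\eps(y_a\partial_{y_b}-y_b\partial_{y_a})$, including the identity. Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:Xkappa}
|X\kappa_\theta(y)|\lesssim\eps^{-k-1}W_j(y),\qquad\theta\in D_j,\quad X\in\mathcal X.
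\end{equation}
We write $\kappa(y):=(\kappa_{\theta_j}(y))_{j=1}^n$.

\subsection{Networks supported in thin slabs}

\begin{lemma}\label{lem:slab}
There is a family $\mathcal J$ of $\gtrsim n$ disjoint index sets of bounded size, depending only on $\Theta_n$, such that $\mu_{jl}\lesssim1$ for $j,l\in J\in\mathcal J$. For each $J$ there is a unit vector $\gamma^J\in\RR^n$ supported in $J$, which is a Borel function of $(\theta_j)_{j\in J}$, such that the functions $g_J(x):=\sum_j\gamma_j^J\sigma_k(\theta_j\cdot x)$ satisfy
\begin{equation}\label{eq:slab}
|g_J(x)|\lesssim\eps^kW_j(x)\quad(j\in J),\qquad\Big\|\sum_Ja_Jg_J\Big\|_{\mL^2(\SS^d)}\lesssim\eps^{k+\frac12}\|a\|_2.
\end{equation}
\end{lemma}

\begin{proof}
Let $m_0$ be the dimension of the space of polynomials of degree at most $k+d$ on $\RR^{d+1}$. Partition $\SS^d$ into $\mathcal O((C_1\eps)^{-d})$ cells of diameter at most $C_1\eps$. In each cell, split the points of $\Theta_n$ into groups of size $m_0+1$, leaving out at most $m_0$ points. By \eqref{eq:sep}, at most $n/2$ points are left out in total if the constant $C_1$ is large. The groups form $\mathcal J$.

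By counting dimensions, there is a unit vector $\gamma^J$ supported in $J$ with
\begin{equation}\label{eq:moments}
\sum_j\gamma_j^JP(\theta_j)=0\qquad\text{whenever }\deg P\leq k+d.
\end{equation}
For a Borel choice, normalize the first nonzero column of the orthogonal projector onto the solution space.

If the numbers $\theta_j\cdot x$, $j\in J$, are all positive or all nonpositive, then $g_J(x)=0$, in the first case by \eqref{eq:moments}. Otherwise they are all $\mathcal O(\eps)$. This proves the first estimate.

For the second, let $f\in\mL^2(\SS^d)$ and $F(\theta):=\int\sigma_k(\theta\cdot x)f(x)\,dx$, so that $\langle g_J,f\rangle=\sum_j\gamma_j^JF(\theta_j)$. Assign to each group the chart that omits the coordinate of largest modulus of one of its points. In this chart the group lies in a ball $B_J$ of radius $\eqsim\eps$, and these balls have bounded overlap. Polynomials in the chart are polynomials in $\theta$, so \eqref{eq:moments} and \eqref{eq:BH} give
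\begin{equation*}
\sum_J|\langle g_J,f\rangle|^2\lesssim\eps^{2s_*-d}\sum_J|F|_{\mH^{s_*}(B_J)}^2\lesssim\eps^{2k+1}\|F\|_{\mH^{s_*}(\SS^d)}^2\lesssim\eps^{2k+1}\|f\|_{\mL^2}^2.
\end{equation*}
The second estimate follows by duality.
\end{proof}

Define the vector
\begin{equation}\label{eq:alpha}
\alpha(x):=\sum_{J\in\mathcal J}g_J(x)\gamma^J\in\RR^n,\qquad\text{so that}\quad\|\alpha(x)\|_{W(x)}\lesssim\eps^k.
\end{equation}

\subsection{The trace estimate}

We call $T(x,y)$ a \emph{transfer kernel} if $y\mapsto T(\cdot,y)$ is a smooth map from $\SS^d$ to $\mL^\infty(\SS^d)$, supported in $O$, and
\begin{equation}\label{eq:transfer}
\int_{\SS^d}T(x,y)\sigma_k(\theta_j\cdot y)\,dy=\alpha_j(x),\qquad j=1,\dots,n.
\end{equation}
The operators $X\in\mathcal X$ always act on the second variable of $T$.

\begin{lemma}\label{lem:trace}
For every transfer kernel $T$ and $2\leq p\leq\infty$,
\begin{equation*}
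\Lambda_p(V_n)\gtrsim\frac{n^{1-\frac1p}}{Z_p(T)},\qquad Z_p(T):=\sum_{X\in\mathcal X}\int_{\SS^d}\|XT(\cdot,y)\|_{\mL^p}\,dy.
\end{equation*}
\end{lemma}

\begin{proof}
Write a bounded projection as $Qf=\sum_j\ell_j(f)\varphi_{\theta_j}$, with bounded functionals $\ell_j$, and put
\begin{equation*}
H(z,y):=\sum_j\ell_j\big(\chi T(\cdot,z)\big)\sigma_k(\theta_j\cdot y).
\end{equation*}
Since $Q$ fixes $\chi g_J$, we have $\ell_j(\chi g_J)=\gamma_j^J$. The integral in \eqref{eq:transfer} is a Bochner integral, so it commutes with $\ell_j$. Therefore
\begin{equation}\label{eq:trace}
\int_{\SS^d}H(y,y)\,dy=\sum_j\ell_j(\chi\alpha_j)=\sum_J\sum_j(\gamma_j^J)^2=\#\mathcal J\gtrsim n.
\end{equation}

The integrand vanishes outside $O$. Let $B(y)$ be the cap of radius $\eps$ about $y$. The rescaled embedding $\mathcal W^{d,1}\subset\mL^\infty$, applied in the variable $z$, gives
\begin{equation*}
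|H(y,y)|\lesssim\eps^{-d}\sum_{X\in\mathcal X}\int_{B(y)}|X_zH(z,y)|\,dz.
\end{equation*}
Also, $\chi X_zH(z,\cdot)=Q(\chi XT(\cdot,z))$, and $\chi\gtrsim1$ on $O$. Fubini's theorem and H\"older's inequality on $B(z)$ now yield
\begin{equation*}
\int_O|H(y,y)|\,dy\lesssim\eps^{-d}\sum_X\int_{\SS^d}\eps^{d(1-\frac1p)}\|X_zH(z,\cdot)\|_{\mL^p(O)}\,dz\lesssim n^{\frac1p}\|Q\|Z_p(T).
\end{equation*}
Comparing with \eqref{eq:trace} proves the lemma.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:all} and Corollary~\ref{cor:bases}}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The upper bound is \eqref{eq:lewis}. For $x\in E_\nu$, form $G$ and $\kappa$ with the window $\omega_\nu$ and set
\begin{equation*}
T(x,y):=\langle G^{-1}\alpha(x),\kappa(y)\rangle.
\end{equation*}
By the definition of $G$, this is a transfer kernel. It vanishes unless $\rho_\pm(x,y)\gtrsim1$. Hence \eqref{eq:Ginv}, \eqref{eq:Xkappa}, \eqref{eq:alpha}, and Lemma~\ref{lem:count} give
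\begin{equation*}
|XT(x,y)|\lesssim\eps^{-1}\sum_jW_j(x)W_j(y)\lesssim\eps^{1-d}\eqsim n^{1-\frac1d}.
\end{equation*}

On $E_\nu$ we also have $XT(\cdot,y)=\sum_J\langle\gamma^J,G^{-\top}X\kappa(y)\rangle g_J$. The vectors $\gamma^J$ are orthonormal, so \eqref{eq:slab} and the same estimates give
\begin{equation*}
\|XT(\cdot,y)\|_{\mL^2(E_\nu)}\lesssim\eps^{k+\frac12}\|X\kappa(y)\|_2\lesssim\eps^{-\frac12}\Big(\sum_jW_j(y)\Big)^{\frac12}\lesssim n^{\frac12}.
\end{equation*}
By H\"older's inequality, $Z_p(T)\lesssim n^{\frac1p}n^{(1-\frac1d)(1-\frac2p)}$. Lemma~\ref{lem:trace} gives the lower bound in \eqref{eq:all}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bases}]
In the first item, the coordinate functionals have norm at most $A^{-1}$ on $V_n$. In the second, the point evaluations have norm at most $1$, because the elements of $V_n$ are continuous. In either case, extend them by the Hahn--Banach theorem to functionals $\ell_i$ on $\mL^\infty$. Then $f\mapsto\sum_i\ell_i(f)u_i$ is a projection onto $V_n$. Its norm is at most $B/A$ in the first case and at most $\|\sum_i|u_i|\|_{\mL^\infty}$ in the second.
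\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

The preceding kernel is essentially a sum of $\eps^{2-d}$ terms of size $\eps^{-1}$, and square-root cancellation would reduce it to $\sqrt n$. Its expectation, however, need not be small. We first modify the kernel so that its expectation is exactly zero, while preserving \eqref{eq:transfer}.

\begin{proof}
Fix $\nu$ and $x\in E_\nu$, and use the window $\omega_\nu$. Let $\PP_j$ be the law of $\theta_j$.

\paragraph{Step 1: centering.}
For a family $c=(c_j)$ of bounded Borel functions $c_j:D_j\to\RR$ and a moderate $W$, put $\|c\|_W:=\sup_{j,\theta}|c_j(\theta)|/W_j$. Define
\begin{equation*}
(Rc)_j(\theta'):=\sum_l\int_{D_l}c_l(\theta)K(\theta,\theta')\,d\PP_l(\theta),\qquad\theta'\in D_j.
\end{equation*}
By \eqref{eq:K} and \eqref{eq:spread}, the term $l=j$ is controlled by
\begin{equation*}
\int_{D_j}|K(\theta,\theta')|\,d\PP_j(\theta)\lesssim\sum_{i\geq0}2^{-iM}\PP\big(\rho(\theta_j,\theta')\leq2^ic_1\eps\big)\lesssim Lc_1,
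\end{equation*}
with constants independent of $c_1$. The other terms are controlled by \eqref{eq:offdiag}. We decrease $c_1$, depending on $L$, so that $\|Rc\|_W\leq\frac14\|c\|_W$ for every moderate $W$.

Given a deterministic family $c$, define random vectors $r$ and $\beta$ by
\begin{equation*}
r_j:=(Rc)_j(\theta_j),\qquad\beta:=G^{-1}(\alpha(x)+r).
\end{equation*}
We choose $c$ to satisfy
\begin{equation}\label{eq:fixed}
c_j(\theta)=\EE[\beta_j\mid\theta_j=\theta],\qquad\theta\in D_j,\quad j=1,\dots,n,
\end{equation}
where the conditional expectation means integration in the other $n-1$ variables. By \eqref{eq:Ginv}, the right-hand side is an affine function of $c$ whose linear part has norm at most $\frac12$ for every $\|\cdot\|_W$. Hence \eqref{eq:fixed} has a unique solution, given by a Neumann series. It depends linearly on the random vector $\alpha(x)$. Taking $W=W(x)$ and using \eqref{eq:alpha}, we obtain for every perturbation
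\begin{equation}\label{eq:beta}
\sup_{D_j}|c_j|+|r_j|+|\beta_j|\lesssim\eps^kW_j(x).
\end{equation}
Since $k\geq1$, each $\alpha_j$ is Lipschitz in $x$ with constant $\mathcal O(1)$. Taking $W$ constant shows that the same holds for $c_j(\theta)$ and $\beta_j$ on $E_\nu$.

Now define
\begin{equation}\label{eq:Trandom}
T(x,y):=\sum_j\beta_j\kappa_{\theta_j}(y)-\sum_j\int_{D_j}c_j(\theta)\kappa_\theta(y)\,d\PP_j(\theta).
\end{equation}
Its integral against $\sigma_k(\theta_j\cdot y)$ is $(G\beta)_j-r_j=\alpha_j(x)$, so $T$ is a transfer kernel. By \eqref{eq:fixed}, the second sum is the expectation of the first. Thus $\EE XT(x,y)=0$ for all $X\in\mathcal X$.

\paragraph{Step 2: bounded differences.}
Replace one parameter $\theta_m$ by $\theta_m'\in D_m$, and mark the resulting quantities with a prime. The family $c$ does not change, and
\begin{equation*}
G'(\beta'-\beta)=e:=(\alpha'(x)-\alpha(x))+(r'-r)-(G'-G)\beta.
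\end{equation*}
The first term of $e$ is supported in the group containing $m$, if there is one. The second is supported at $m$. The matrix $G'-G$ is supported in row and column $m$. By \eqref{eq:offdiag}, \eqref{eq:alpha}, \eqref{eq:beta}, and the fact that $W(x)$ is moderate,
\begin{equation*}
|e_j|\lesssim\eps^kW_m(x)\mu_{jm}^{-M},\qquad j=1,\dots,n.
\end{equation*}
Moreover,
\begin{equation*}
XT'(x,y)-XT(x,y)=\langle e,(G')^{-\top}X\kappa'(y)\rangle+\beta_m\big(X\kappa_{\theta_m'}(y)-X\kappa_{\theta_m}(y)\big).
\end{equation*}
By \eqref{eq:Ginv} and \eqref{eq:Xkappa}, the modulus of this difference is at most a constant times
\begin{equation*}
\eps^{-1}W_m(x)\sum_j\mu_{jm}^{-M}W_j(y)\lesssim\eps^{-1}W_m(x)W_m(y).
\end{equation*}
For $y\in\supp\omega_\nu$, Lemmas~\ref{lem:count} and~\ref{lem:windows} show that the squares of these bounds sum to $\mathcal O(\eps^{-d})$. For other $y$, we have $XT(x,y)=0$. Hence \eqref{eq:McD} gives
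\begin{equation}\label{eq:moment}
\big(\EE|XT(x,y)|^q\big)^{\frac1q}\lesssim\sqrt{qn},\qquad x,y\in\SS^d,\quad q\geq1.
\end{equation}

\paragraph{Step 3: conclusion.}
Take $q=t+\min\{p,\log n\}$. We claim that
\begin{equation}\label{eq:moment2}
\big(\EE\|XT(\cdot,y)\|_{\mL^p}^q\big)^{\frac1q}\lesssim\sqrt{qn}.
\end{equation}
If $p\leq\log n$, then $q\geq p$, and this follows from \eqref{eq:moment} and H\"older's inequality.

If $p>\log n$, then $q\geq\log n$. By Step~1 and \eqref{eq:Xkappa}, the function $XT(\cdot,y)$ has Lipschitz constant $\mathcal O(n\eps^{-k-1})$ on each $E_\nu$. There is therefore a deterministic set $\mathcal N\subset\SS^d$ with $n^{\mathcal O(1)}$ points such that
\begin{equation*}
\|XT(\cdot,y)\|_{\mL^\infty}\leq1+\Big(\sum_{x\in\mathcal N}|XT(x,y)|^q\Big)^{\frac1q}.
\end{equation*}
Since $(\#\mathcal N)^{\frac1q}\lesssim1$, \eqref{eq:moment2} again follows from \eqref{eq:moment}.

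Minkowski's inequality now gives $(\EE Z_p(T)^q)^{\frac1q}\leq C\sqrt{qn}$. By Markov's inequality, $Z_p(T)\leq eC\sqrt{qn}$ with probability at least $1-e^{-q}\geq1-e^{-t}$. Lemma~\ref{lem:trace} gives \eqref{eq:random}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

We obtain the projection by interpolating the neurons with respect to their parameter. We may assume that $N$ is large. Put
\begin{equation*}
\varsigma(t):=2\sigma_k(t)-t^k=\sgn(t)t^k,\qquad\mT f(\theta):=\int_{\SS^d}\varsigma(\theta\cdot y)f(y)\,dy.
\end{equation*}
Call a function on $\SS^d$ \emph{admissible} if it has parity $(-1)^{k+1}$. By the eigenvalue estimates in Section~\ref{sec:prelim}, the self-adjoint operator $\mT$ annihilates functions of the other parity. For each $s\geq0$, it is an isomorphism from the admissible part of $\mH^s$ onto that of $\mH^{s+s_*}$.

We extend admissible functions of $\theta$ to $\RR^{d+1}\setminus\{0\}$ by $F(r\theta)=\varsigma(r)F(\theta)$. We work in the $d+1$ affine charts $\theta_i=1$. By symmetry, we describe each construction in the chart $\theta=(u,1)$, $u\in\RR^d$, where we abbreviate $F(u,1)$ to $F(u)$. With $\widehat F(\xi)=\int F(u)e^{-i\xi\cdot u}du$, define
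\begin{equation*}
\|F\|_A:=\int_{\RR^d}\Big(1+\frac{|\xi|}N\Big)^{k+1}|\widehat F(\xi)|\,d\xi.
\end{equation*}
The weight is submultiplicative, so $\|F_1F_2\|_A\lesssim\|F_1\|_A\|F_2\|_A$.

\begin{lemma}\label{lem:inversion}
If $F$ is smooth and admissible, and $F(u)$ is supported in $[-2,2]^d$, then $\|\mT^{-1}F\|_{\mL^1(\SS^d)}\lesssim N^{k+1}\|F\|_A$.
\end{lemma}

\begin{proof}
For $y=(y',t)\in\RR^d\times\RR$ with $y'\neq0$, put
\begin{equation*}
\Psi_j(y):=\partial_t^j\int_\RR|s|^{d-1}\widehat F(sy')e^{-ist}ds,\qquad j=0,\dots,k+1.
\end{equation*}
The Fourier transform $Z$ of $|s|^{d-1}$ is homogeneous of degree $-d$ and smooth away from the origin. For $|t|\geq4\sqrt d|y'|$, we therefore have
\begin{equation}\label{eq:pole}
\Psi_j(y)=\int_{\RR^d}F(u)Z^{(j)}(u\cdot y'+t)\,du,\qquad|\Psi_j(y)|\lesssim|t|^{-d-j}\|F\|_{\mL^1(\RR^d)}.
\end{equation}
Thus $\Psi:=\Psi_{k+1}$ extends smoothly to $\RR^{d+1}\setminus\{0\}$. It is homogeneous of degree $-(k+d+1)$ and has parity $(-1)^{k+1}$.

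The function $\Psi(y)\varsigma(\theta\cdot y)$ is homogeneous of degree $-(d+1)$. Its integral over $\SS^d$ therefore equals its integral over the cylinder $\SS^{d-1}\times\RR$. We integrate by parts $k+1$ times in $t$, using $\varsigma^{(k+1)}=2k!\,\delta_0$. The boundary terms vanish by \eqref{eq:pole}. Fourier inversion in polar coordinates then gives
\begin{equation*}
\mT\Psi(u)=2(-1)^{k+1}k!\int_{\SS^{d-1}}\Psi_0(y',-u\cdot y')\,dy'=4(-1)^{k+1}k!\,(2\pi)^dF(u).
\end{equation*}
Hence $\mT^{-1}F$ is a constant multiple of $\Psi$.

On the part of $\SS^d$ where \eqref{eq:pole} applies, $|\Psi|\lesssim\|F\|_{\mL^1}\lesssim\|F\|_A$. On the rest, $|y'|\gtrsim1$ and $|\Psi(y)|\leq\int|s|^{k+d}|\widehat F(sy')|\,ds$. In polar coordinates, the integral of this bound is at most a constant times $\int|\xi|^{k+1}|\widehat F(\xi)|\,d\xi\leq N^{k+1}\|F\|_A$.
\end{proof}

\begin{lemma}\label{lem:dirichlet}
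Let $\mathcal R\subset\ZZ^d$ be a product of integer intervals of length $\mathcal O(N)$, let $B\in\mC_c^\infty((-1,1)^d)$, and let $\zeta\in\RR^d$. Then
\begin{equation*}
\Big\|\sum_{m\in\mathcal R}e^{i\zeta\cdot m}B(Nu-m)\Big\|_A\lesssim\|B\|_{\mC^{k+d+2}}\log^dN.
\end{equation*}
\end{lemma}

\begin{proof}
The left-hand side equals $\int(1+|\xi|)^{k+1}|\widehat B(\xi)|\,|\sum_{m\in\mathcal R}e^{i(\zeta-\xi)\cdot m}|\,d\xi$. The last factor is a product of Dirichlet kernels, so its integral over each period cell is $\mathcal O(\log^dN)$. The product of the other two factors is $\mathcal O((1+|\xi|)^{-d-1}\|B\|_{\mC^{k+d+2}})$. Sum over the cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
We construct one projection and estimate it in $\mL^2$ and in $\mL^\infty$.

\paragraph{Step 1: interpolation on the grid.}
Take a smooth $H:\RR\to[0,1]$ with $H=1$ on $(-\infty,0]$ and $H=0$ on $[\frac12,\infty)$. Define the smooth even partition of unity
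\begin{equation*}
\eta_i:=\frac{\widetilde\eta_i}{\sum_j\widetilde\eta_j},\qquad\widetilde\eta_i(\theta):=\prod_{l\neq i}H\big(N(|\theta_l/\theta_i|-1)\big),\qquad i=1,\dots,d+1,
\end{equation*}
with $\widetilde\eta_i=0$ where $\theta_i=0$. The denominator is at least $1$. If $v\in\Gamma_N$ and $|v_i|<N$, then $\eta_i(v)=0$.

In its chart, $\eta:=\eta_{d+1}$ is supported in $|u|_\infty\leq1+\frac1{2N}$, and its derivatives of order $j$ are $\mathcal O(N^j)$. It does not depend on $u_l$ in the range $|u_l|\leq1-\frac1N$. Indeed, in this range $\widetilde\eta_l=0$, and in every nonzero $\widetilde\eta_j$ the factor containing $u_l$ equals $1$.

For $m\in\ZZ^d$, let $S_m$ be the product over $l$ of the $2(k+d)+1$ integers in $[-N,N]$ nearest to $m_l$. Let $\Pi_mF$ be the tensor-product polynomial interpolant of $F(u)$ on $N^{-1}S_m$. Take $\vartheta\in\mC_c^\infty((-1,1)^d)$ with $\sum_m\vartheta(\cdot-m)=1$, and set
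\begin{equation*}
I_{d+1}F(u):=\sum_{m\in\ZZ^d}\vartheta(Nu-m)\Pi_mF(u),\qquad IF:=\sum_{i=1}^{d+1}\eta_iI_iF,
\end{equation*}
where $I_i$ is defined in the same way in the $i$th chart. Only indices with $|m|_\infty\leq N+1$ contribute to $IF$.

The function $IF$ is smooth and admissible, depends only on $F|_{\Gamma_N}$, and agrees with $F$ on $\Gamma_N$. Thus $IF=\sum_{v\in\Gamma_N}F(v)F_v$, with smooth admissible $F_v$ satisfying $F_v(v')=\delta_{vv'}$. Define
\begin{equation*}
Q_0f(x):=\sum_{v\in\Gamma_N}\langle f,\mT^{-1}F_v\rangle\,\varsigma(v\cdot x).
\end{equation*}
For $f(x)=\varsigma(v'\cdot x)$, we have $\langle f,\mT^{-1}F_v\rangle=F_v(v')$. Hence $Q_0$ is a projection onto $V^0:=\operatorname{span}\{\varsigma(v\cdot x):v\in\Gamma_N\}$.

\paragraph{Step 2: the $\mL^2$ bound.}
Let $s$ be $\lfloor s_*\rfloor$ or $\lceil s_*\rceil$. Since $k\geq1$, we have $\frac d2<s\leq k+d$. The operator $\Pi_m$ reproduces polynomials of degree less than $s$. On a cube of side $\eqsim N^{-1}$ containing $N^{-1}S_m$ and the support of $\vartheta(Nu-m)$, \eqref{eq:BH} therefore gives
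\begin{equation*}
|\Pi_mF-F|_{\mH^j}\lesssim N^{j-s}|F|_{\mH^s},\qquad0\leq j\leq s.
\end{equation*}
Apply Leibniz's rule to $\eta\,\vartheta(Nu-m)(\Pi_mF-F)$, and sum over $m$ and over the charts. Bounded overlap gives $\|IF-F\|_{\mH^s}\lesssim\|F\|_{\mH^s}$. By interpolation, $I$ is uniformly bounded on the admissible part of $\mH^{s_*}$. Since $Q_0^*=\mT^{-1}I\mT$,
\begin{equation}\label{eq:Q2}
\|Q_0\|_{\mL^2\to\mL^2}\lesssim1.
\end{equation}

\paragraph{Step 3: the $\mL^\infty$ bound.}
Fix $x=(x',x_{d+1})\in\SS^d$ and put $\varsigma_x(\theta):=\varsigma(\theta\cdot x)$. Then $Q_0f(x)=\langle f,\mT^{-1}I\varsigma_x\rangle$, so we must bound $\|\mT^{-1}I\varsigma_x\|_{\mL^1}$.

Take an even smooth $\psi$ supported in the unit ball of $\RR^{d+1}$, with integral $1$ and vanishing moments of orders $1,\dots,k$. Put
\begin{equation*}
\widetilde\varsigma_x(\theta):=\int_{\RR^{d+1}}\varsigma\big(\theta\cdot(x+z/N)\big)\psi(z)\,dz.
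\end{equation*}
In polar coordinates, $\widetilde\varsigma_x$ is the image under $\mT$ of $y\mapsto N^{d+1}\int_0^\infty\psi(N(ry-x))r^{k+d}dr$. This function has $\mL^1$ norm $\mathcal O(1)$, and so has its admissible part $\mT^{-1}\widetilde\varsigma_x$. We have $I\varsigma_x-\widetilde\varsigma_x=\sum_i\eta_i(I_i\varsigma_x-\widetilde\varsigma_x)$, and we claim that
\begin{equation}\label{eq:claim}
\|\eta(I_{d+1}\varsigma_x-\widetilde\varsigma_x)\|_A\lesssim N^{-k}\log^dN.
\end{equation}
Applied in every chart, this claim and Lemma~\ref{lem:inversion} give
\begin{equation}\label{eq:Qinf}
\|Q_0\|_{\mL^\infty\to\mL^\infty}\lesssim N\log^dN.
\end{equation}

To prove \eqref{eq:claim}, note that the function on its left-hand side depends linearly on the profile $\varsigma$, and vanishes if $\varsigma$ is replaced by a polynomial of degree at most $k$. Up to such a polynomial and a constant factor, $\varsigma(t)$ equals
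\begin{equation*}
\int_\RR\Big(e^{ist}-\mathbf 1_{|s|\leq1}\sum_{j=0}^k\frac{(ist)^j}{j!}\Big)\frac{ds}{s^{k+1}}.
\end{equation*}
Indeed, this integral converges absolutely for $k\geq1$, and its derivative of order $k+1$ is a nonzero multiple of $\delta_0$. Substituting $s=N\tau$ gives
\begin{equation}\label{eq:superpose}
\|\eta(I_{d+1}\varsigma_x-\widetilde\varsigma_x)\|_A\lesssim N^{-k}\int_\RR\|\eta(I_{d+1}e_\zeta-a_\tau e_\zeta)\|_A\frac{d\tau}{|\tau|^{k+1}},
\end{equation}
where
\begin{equation*}
\zeta:=\tau x',\qquad e_\zeta(u):=e^{iN\zeta\cdot u},\qquad a_\tau(u):=\widehat\psi(\tau(u,1)).
\end{equation*}

We now use the lattice structure. Let $p_m$ be the tensor-product interpolant of $t\mapsto e^{i\zeta\cdot t}$ on $S_m-m$. Then
\begin{equation*}
\eta I_{d+1}e_\zeta=\sum_{|m|_\infty\leq N+1}e^{i\zeta\cdot m}B_m(Nu-m),\qquad B_m(t):=\eta\Big(\frac{m+t}N\Big)\vartheta(t)p_m(t).
\end{equation*}
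The norms $\|B_m\|_{\mC^{k+d+2}}$ are bounded uniformly in $m$, $\zeta$, and $N$. By Step~1, $B_m$ does not depend on $m_l$ in the range $|m_l|\leq N-k-d$. The index set thus splits into $\mathcal O(1)$ boxes on which $B_m$ is constant, and Lemma~\ref{lem:dirichlet} applies to each.

The same argument applies with $p_m(t)-e^{i\zeta\cdot t}$ in place of $p_m(t)$. For $|\zeta|\leq1$, subtracting the Taylor polynomial of degree $k$ shows that this difference is $\mathcal O(|\zeta|^{k+1})$ in $\mC^{k+d+2}([-1,1]^d)$. We obtain
\begin{equation}\label{eq:planewave}
\|\eta I_{d+1}e_\zeta\|_A\lesssim\log^dN\quad(\zeta\in\RR^d),\qquad\|\eta(I_{d+1}e_\zeta-e_\zeta)\|_A\lesssim|\zeta|^{k+1}\log^dN\quad(|\zeta|\leq1).
\end{equation}
Taking $\zeta=0$ gives $\|\eta\|_A\lesssim\log^dN$. Multiplication by $e_\zeta$ translates the Fourier transform by $N\zeta$. Hence every smooth function $a$ satisfies
\begin{equation}\label{eq:amplitude}
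\|\eta ae_\zeta\|_A\lesssim(1+|\zeta|)^{k+1}\|a\|_{\mC^{k+d+2}([-3,3]^d)}\log^dN.
\end{equation}

For $|\tau|\leq1$, the moment conditions on $\psi$ show that $1-a_\tau$ is $\mathcal O(|\tau|^{k+1})$ in the norm on the right of \eqref{eq:amplitude}. For $|\tau|\geq1$, the function $a_\tau$ is $\mathcal O(|\tau|^{-k-1})$ in this norm, because $\widehat\psi$ is a Schwartz function and $|(u,1)|\geq1$. Since $|\zeta|\leq|\tau|$, \eqref{eq:planewave} and \eqref{eq:amplitude} give
\begin{equation*}
\|\eta(I_{d+1}e_\zeta-a_\tau e_\zeta)\|_A\lesssim\min\{1,|\tau|^{k+1}\}\log^dN.
\end{equation*}
Inserting this into \eqref{eq:superpose} proves \eqref{eq:claim}.

\paragraph{Step 4: passage to $V_n$.}
By \eqref{eq:Q2}, \eqref{eq:Qinf}, and the Riesz--Thorin theorem, $\|Q_0\|_{\mL^p\to\mL^p}\lesssim(N\log^dN)^{1-\frac2p}$. Let $\mathbb H$ be the space of homogeneous polynomials of degree $k$ on $\SS^d$, and let $P_{\mathbb H}$ be the orthogonal projection onto it. By parity, $Q_0+P_{\mathbb H}$ is a projection onto $V^0\oplus\mathbb H=V_n+\mathbb H$. In this space, $V_n$ has codimension at most $\dim\mathbb H$. Composing with a projection onto $V_n$ of norm at most $1+\dim\mathbb H$ proves \eqref{eq:grid}.

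\paragraph{Step 5: the range of exponents.}
Theorem~\ref{thm:all} shows that $\frac1d\leq\gamma\leq\frac12$ is necessary. Conversely, fix an antipodally quasi-uniform cubed-sphere grid. Its perturbations form the connected set $\prod_jD_j$, and they are antipodally quasi-uniform with a uniform constant. On this set the neurons are linearly independent and vary continuously in $\mL^\infty$, so $\Lambda_\infty$ is continuous by \eqref{eq:iso}. It takes a value $n^{\frac1d+o(1)}$ by \eqref{eq:all} and \eqref{eq:grid}, and a value $n^{\frac12+o(1)}$ by Theorem~\ref{thm:random}. It therefore takes all intermediate values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}

\begin{proof}
We return to Euclidean variables. By \cite[Theorems~4.3 and~4.5]{LMX}, every $g=\sum_ja_j\varphi_{\theta_j}\in V_n$ satisfies
\begin{equation}\label{eq:source}
\|a\|_2\lesssim\eps^{-k-\frac12}\|g\|_{\mL^2},\qquad\|g\|_{\mH^{1/4}(\RR^d)}\lesssim\eps^{-\frac14}\|g\|_{\mL^2}.
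\end{equation}
Take an even $\psi\in\mC_c^\infty(\RR^d)$ with integral $1$ and vanishing moments of orders $1,\dots,k+d$. Let $A_\tau$ be convolution with $\tau^{-d}\psi(\cdot/\tau)$.

\paragraph{Upper bound.}
Fix $x\in\Omega$. By Lemma~\ref{lem:count}, there are $\mathcal O(\eps^{1-d})$ indices with $|\theta_j\cdot\widetilde x|\lesssim\eps$. For these, $|(\varphi_{\theta_j}-A_\eps\varphi_{\theta_j})(x)|\lesssim\eps^k$. For the others, $\varphi_{\theta_j}$ is smooth on the region of integration, and the difference is $\mathcal O(\eps^{k+d})$. The Cauchy--Schwarz inequality and \eqref{eq:source} give
\begin{equation}\label{eq:nikolskii}
|g(x)|\leq|A_\eps g(x)|+|(g-A_\eps g)(x)|\lesssim\eps^{-\frac d2}\|g\|_{\mL^2}+\eps^{k+\frac{1-d}2}\|a\|_2\lesssim\sqrt n\|g\|_{\mL^2}.
\end{equation}
Thus $\|P_n\|_{\mL^\infty\to\mL^\infty}\lesssim\sqrt n$. Interpolation with $\mL^2$ and self-adjointness give the upper bound for all $p$.

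\paragraph{Lower bound in $\mL^p$.}
We have $\|P_n\|_{\mL^4\to\mL^4}\geq\Lambda_4(V_n)\gtrsim n^{\frac14}$. This follows from Theorem~\ref{thm:all} if $d=2$. Otherwise it holds by Theorem~\ref{thm:random} on an event of probability at least $1-e^{-t}$, with a constant depending on $t$.

For $p>4$, bound the $\mL^4$ norm by interpolation between $\mL^2$ and $\mL^p$. For $2\leq p<4$, interpolate between $\mL^p$ and $\mL^\infty$ and use the upper bound just proved. In both cases we obtain $\|P_n\|_{\mL^p\to\mL^p}\gtrsim n^{\frac12-\frac1p}$. Self-adjointness gives the range $p<2$.

\paragraph{Smooth targets.}
Let $K_x\in V_n$ be the reproducing kernel, so that $P_nf(x)=\langle f,K_x\rangle$. By \eqref{eq:nikolskii}, $\|K_x\|_{\mL^2}\lesssim\sqrt n$. By the case $p=\infty$, some $x$ off the singular hyperplanes satisfies $\|K_x\|_{\mL^1}\geq c\sqrt n$. Put $f:=A_\tau\sgn K_x$ with $\tau=c_2\eps$. By \eqref{eq:source},
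\begin{equation*}
\|K_x-A_\tau K_x\|_{\mL^2}\lesssim\tau^{\frac14}\|K_x\|_{\mH^{1/4}}\lesssim c_2^{\frac14}\sqrt n.
\end{equation*}
For a sufficiently small constant $c_2$, it follows that
\begin{equation*}
P_nf(x)=\langle\sgn K_x,A_\tau K_x\rangle\geq\|K_x\|_{\mL^1}-|\Omega|^{\frac12}\|K_x-A_\tau K_x\|_{\mL^2}\geq\frac c2\sqrt n.
\end{equation*}
Since $\|f\|_{\mC^r(\RR^d)}\lesssim_r\tau^{-r}\lesssim_rn^{\frac rd}$, this proves the second estimate in \eqref{eq:ls}.
\end{proof}

\end{document}
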